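# Finite-Time Grasping by Dual One-Link Flexible Arms with Impacts and Input Constraints

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Sensorless force control of dual flexible arms relies on the premise that regulating positions produces the desired grasp. This article determines when that premise holds for linear Euler–Bernoulli arms with tip masses and rigid, frictionless, unilateral contact. Suppose that both links have Kelvin–Voigt damping, however weak. Then any bounded root torques that eventually keep the two motor angles near the set points of a positive grasping force make contact permanent in finite time. If the angles converge to the set points, the contact forces converge pointwise to the desired value. This holds for every finite-energy motion whose impacts create no energy, including perfectly elastic impacts. From a small error energy $r$, contact is established within time $O(r^{3/8})$, and the exponent is sharp. A proportional angle feedback with growing gain achieves the exact grasp from every initial state through unknown saturations and dead zones, provided that the set angles are known and the holding torque lies strictly inside the actuator range. If a link is undamped, the premise fails. From a Baire-generic initial state, no bounded torque holds its tip on the object during any time interval. From a smooth state, an interval of contact can follow an impact only if other impacts occur at rationally related times.**

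## I. Introduction

Light flexible arms are attractive for handling fragile objects, and their compliance suggests a way to avoid force sensors. At rest, the two motor angles determine the bending of the links and hence the grasping force. Hejrati [1] uses this relation to replace force control by position control. He derives an ultimate bound on an energy functional under input constraints and concludes that the desired force is applied.

Two steps are missing from that conclusion. First, the contact force involves a third spatial derivative at the tip, which the energy does not control. Second, the tips are assumed to be attached to the object. The analyses in [2]–[4] also assume permanent contact. A real tip can only push, so it may bounce, and the attached model applies only after the bouncing has ended. Experimental work has approached the transition by planning a slow arrival [5].

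For beams with rigid unilateral contact, existence of solutions is known [6], [7], as is exponential energy decay under suitable damping [8], [9]. Energy decay does not imply that impacts stop. Finite-time settling has been proved for finite-dimensional systems whose impacts lose energy [10], [11]. The closest work on elastic impacts is that of Cherubini, Metafune and Paparella [12]. They prove that two masses joined by a damped spring generically bounce forever. For Euler–Bernoulli beams, Szalai [13] identified singular behavior of the contact force and discussed the high-frequency chatter of truncated models. We know of no earlier theorem that gives finite-time settling of a beam through arbitrary sequences of impacts.

The damped continuum behaves differently from the lumped model of [12], for the following heuristic reason. A bounce with speed $v$ lasts for a time of order $v$ and deforms a layer of width $v^{1/4}$ next to the tip. This layer absorbs a fraction of order $v^{1/4}$ of the energy of the bounce. A postulated restitution law of a similar kind gives summable flight times [12]. Our proof does not follow individual bounces, which may accumulate and involve both tips. It compares the motion with a sequence of attached motions, each of which halves the relative energy.

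The main contributions are as follows.

1) For two damped links, bounded torques and a positive target force, angle regulation implies permanent contact in finite time and pointwise force regulation (Theorems 1 and 2). The only impact law is an energy inequality, and uniqueness of motions is not needed. The exponent $3/8$ in the capture time is optimal (Theorem 4).

2) For damped links, a feedback of the two motor angles achieves this globally through unknown saturations and dead zones, if the holding torque is strictly within range (Theorem 3). It uses no actuator on the object and no knowledge of masses, inertias or damping. As in [1], computing the set angles requires the link stiffnesses and the geometry.

3) If one link is undamped, contact on an interval is generically impossible for every controller with bounded output (Theorem 5). Thus the reduction of force control to position control, in the form of Theorem 2, holds if and only if both Kelvin–Voigt coefficients are positive.

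## II. Dynamic Equations & Preliminaries

We use the small-deflection model of [1], with unilateral contact, optional internal damping and no external force on the object. Table I lists the symbols. The length, stiffnesses, densities, inertias and masses are positive, and $\gamma_i\ge0$.

Table I. Notation ($i=1,2$)

| Symbol | Description |
|---|---|
| $l,\ EI_i,\ \rho_i$ | Link length, stiffness and linear density |
| $\gamma_i$ | Kelvin–Voigt coefficient |
| $J_i,\ m_i,\ M$ | Hub inertia, tip mass and object mass |
| $y_i(x,t)$ | Total displacement of link $i$ toward the object |
| $\theta_i,\ y_M$ | Motor angle and object position |
| $g_i,\ \lambda_i$ | Gap and contact force |
| $\tau_i$ | Total root torque, including disturbances |

Dots and primes denote derivatives in $t$ and $x$. With $\sigma_1=1$, $\sigma_2=-1$ and constant offsets $L_i$, the equations are

$$\rho_i\ddot y_i+\mathcal M_i''=0,\qquad \mathcal M_i=EI_i(y_i+\gamma_i\dot y_i)'',\tag{1}$$

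$$y_i(0,t)=0,\qquad \theta_i=y_i'(0,t),\qquad J_i\ddot\theta_i=\mathcal M_i(0,t)+\tau_i,\tag{2}$$

$$\mathcal M_i(l,t)=0,\qquad m_i\ddot y_i(l,t)=\mathcal M_i'(l,t)-\lambda_i,\qquad M\ddot y_M=\lambda_1-\lambda_2,\tag{3}$$

$$g_i:=\sigma_iy_M-y_i(l,t)+L_i\ge0,\qquad \lambda_i\ge0,\qquad g_i\lambda_i=0.\tag{4}$$

Fix a desired force $F>0$ and position $y_M^d$. The corresponding equilibrium has $\lambda_i=F$, $\tau_i=Fl$ and

$$y_i^d=x\theta_i^d+\frac{Fx^2}{2EI_i}\Big(\frac x3-l\Big),\qquad l\theta_i^d=\sigma_iy_M^d+L_i+\frac{Fl^3}{3EI_i}.\tag{5}$$

Put $q=(y_1-y_1^d,\ y_2-y_2^d,\ y_M-y_M^d)$, $e_i=\theta_i-\theta_i^d$, $\mathbf F=(F,F)$ and $\tilde\tau=\tau-l\mathbf F$.

Let $V$ consist of the triples $\phi=(\phi_1,\phi_2,\phi_0)$ with $\phi_i\in H^2(0,l)$, $\phi_i(0)=0$ for $i=1,2$, and $\phi_0\in\mathbb R$. Define

$$(z,\phi)=\sum_{i=1}^2\Big\{\rho_i\int_0^l z_i\phi_i+J_iz_i'(0)\phi_i'(0)+m_iz_i(l)\phi_i(l)\Big\}+Mz_0\phi_0,$$

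$$a(z,\phi)=\sum_{i=1}^2EI_i\int_0^lz_i''\phi_i'',\qquad d(z,\phi)=\sum_{i=1}^2\gamma_iEI_i\int_0^lz_i''\phi_i''.$$

Write $|z|^2=(z,z)$, $[z]^2=a(z,z)$ and $\|z\|^2=|z|^2+[z]^2$. Let $H$ be the completion of $V$ for $|\cdot|$, and let $X=V\times H$. The maps

$$\Theta\phi=(\phi_i'(0))_{i=1,2},\qquad G\phi=(\sigma_i\phi_0-\phi_i(l))_{i=1,2}$$

are bounded on $H$, and $e=\Theta q$, $g=Gq$. Fix a linear map $\Lambda:\mathbb R^2\to V$ with $G\Lambda=I$ whose link components vanish on $[0,2l/3]$.

The error energies are

$$E=\tfrac12|\dot q|^2+\tfrac12[q]^2+\mathbf F\cdot g,\qquad \mathcal E=E+\tfrac12|q|^2.\tag{6}$$

Since $g\ge0$ means $q_1(l)\le q_0\le-q_2(l)$, we have $\mathcal E\le C(E+|e|^2)$. Unless stated otherwise, $c,C>0$ depend only on the physical constants and $F$.

*Definition 1*: Let $\tau$ be measurable and locally bounded. A *motion* is a pair $(q,\lambda)$ with the following properties.

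- The function $q\in C([0,\infty);V)$ is locally Lipschitz in $H$, with left-continuous velocity, and $\gamma_i\dot q_i\in L^2_{\rm loc}([0,\infty);H^2)$.
- The $\lambda_i$ are locally finite measures on $[0,\infty)$, and (4) holds.
- For all $0\le s\le t$ and $\phi\in V$,

$$(\dot q,\phi)\Big|_s^t+\int_s^t\{a(q,\phi)+d(\dot q,\phi)-\tilde\tau\cdot\Theta\phi\}=\int_{[s,t)}G\phi\cdot(d\lambda-\mathbf F\,dt),\tag{7}$$

$$E\Big|_s^t+\int_s^td(\dot q,\dot q)\le\int_s^t\tilde\tau\cdot\dot e.\tag{8}$$

An *impact* at tip $i$ is an atom of $\lambda_i$. A motion is *lossless* if (8) is an equality. It is *captured* if, after some finite time, $g=0$ and $\lambda$ is a continuous function.

Equation (7) is the weak form of (1)–(3), and (8) says that contact supplies no energy. By approximation, (7) extends to $\phi\in H^1(s,t;V)$, with $-\int_s^t(\dot q,\dot\phi)$ added on the left. Let $S(t)$ be the semigroup on $X$ of the linear system without contact or forcing. By uniqueness for that system, $Z=(q,\dot q)$ satisfies

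$$Z(t)=S(t)Z(0)+\int_{[0,t)}S(t-s)\big(0,\ \Theta^*\tilde\tau\,ds+G^*(d\lambda-\mathbf F\,ds)\big).\tag{9}$$

*Lemma 1*: Let $\gamma_i\ge0$. Let the torque be a bounded function of $(t,e)$, measurable in $t$ and Lipschitz in $e$ uniformly on bounded time intervals. Then a lossless motion starts from every state in $X$ with $g\ge0$.

*Proof.* We use the usual penalty $\lambda^\epsilon=\max(-g,0)/\epsilon$. The resulting problem is a Lipschitz perturbation of the linear one. Its solution satisfies (8) with equality once $\epsilon|\lambda^\epsilon|^2/2$ is added to $E$.

On $[0,T]$, Gronwall's inequality bounds $Z^\epsilon$, the dissipation and $\epsilon|\lambda^\epsilon|^2$. Taking $\phi=\Lambda(1,1)$ in (7) bounds $\lambda^\epsilon$ in $L^1$. Hence the added energy tends to zero in $L^1$. Along a subsequence, $\lambda^\epsilon$ converges weakly as a measure, and $e^\epsilon,g^\epsilon,\tau^\epsilon$ converge locally uniformly. The limits satisfy (4).

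Define $Z$ by (9). By the linear energy identity, the kernels in (9) belong to $L^2(0,T)$ for the norm $(\|Z\|_X^2+d(\dot q,\dot q))^{1/2}$. Approximating them by continuous, compactly supported kernels of finite-dimensional range shows that $Z^\epsilon\to Z$ in this $L^2$ space. The energy equality on $[0,t]$ therefore passes to the limit for almost every $t$. It holds for all $t$ by left continuity. ∎

Let $V_0=\{\phi\in V:G\phi=0\}$ and $V_{00}=\{\phi\in V_0:\Theta\phi=0\}$. Test functions in $V_{00}$ see neither impacts nor torques. They can nevertheless measure the gap velocities with arbitrary accuracy, as the next lemma shows.

*Lemma 2*: Let $0<h\le l$, and let $\ell$ be one of the functionals $G_1$, $G_2$, $z\mapsto z_0$. There is $\phi\in V_{00}$ such that

$$|\ell(z)-(z,\phi)|\le\delta\,[z]\qquad(z\in V),\tag{10}$$

with $\delta=Ch^{3/2}$, $|\phi|\le Ch^{-1/2}$ and $[\phi]\le Ch^{-5/2}$. For $\ell=\Theta_i$, some $\phi\in V_{00}$ satisfies (10) with $\delta=Ch^{1/2}$.

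*Proof.* Choose $\psi\in C_c^\infty(0,1)$ with $\int\psi=1$ and $\int x\psi=0$. Let $\phi^{(i)}$ have $i$th component $(\rho_ih)^{-1}\psi((l-x)/h)$ and all other components zero. Taylor's formula at $l$ gives $|z_i(l)-(z,\phi^{(i)})|\le Ch^{3/2}[z]$.

Next choose $\chi\in C_c^\infty([0,1))$, equal to one near zero, with $\int\chi=\int x\chi=0$. Put $\chi_h(x)=\chi((l-x)/h)$ and $\zeta=(\chi_h,-\chi_h,1)\in V_{00}$. Then

$$(z,\zeta)=Mz_0+m_1z_1(l)-m_2z_2(l)+O(h^{5/2}[z]).$$

So $\phi^{(0)}=(\zeta-m_1\phi^{(1)}+m_2\phi^{(2)})/M$ serves for $z_0$, and $\sigma_i\phi^{(0)}-\phi^{(i)}$ serves for $G_i$. The norm bounds follow by scaling.

For $\Theta_i$, take a single nonnegative component $\phi_i\in C_c^\infty(0,h)$ with $\rho_i\int x\phi_i=1$, and use $|z_i(x)-xz_i'(0)|\le Cx^{3/2}[z]$. ∎

*Lemma 3*: Assume (10). Let $w\in H^1(s,t;V)$, and suppose that $b=(\dot w,\phi)$ is absolutely continuous. Then

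$$\int_s^t\ell(\dot w)^2\le\delta^2\int_s^t[\dot w]^2+2\ell(w)b\Big|_s^t-2\int_s^t\ell(w)\dot b.\tag{11}$$

*Proof.* Use $\ell(\dot w)^2\le(\ell(\dot w)-b)^2+2\ell(\dot w)b$ and integrate by parts. ∎

Now suppose that $\gamma_1,\gamma_2>0$. The linear system is associated with the form

$$\mathfrak a((v,u),(\phi,\psi))=-\langle u,\phi\rangle_V+a(v,\psi)+d(u,\psi).$$

It is bounded on $V\times V$ and satisfies $\mathfrak a(z,z)\ge c\|z\|_{V\times V}^2-C\|z\|_X^2$. Such a form generates an analytic semigroup. For forcing in $L^2$ with values in the dual of the form domain, its evolution equation has a unique solution, which satisfies the energy identity [14]. Thus $S$ is analytic. Restricting the form to $V_0\times V_0$ gives an analytic semigroup $S_0$ on $X_0=V_0\times H_0$, where $H_0$ is the closure of $V_0$ in $H$.

A *bonded motion* is a solution $v$ of this restricted problem with torque $\tilde\tau$. Its tips are attached to the object, as in [1]. Its *force* $f$ is defined in distributions by

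$$(f-\mathbf F)\cdot\xi=\frac d{dt}(\dot v,\Lambda\xi)+a(v,\Lambda\xi)+d(\dot v,\Lambda\xi),\qquad\xi\in\mathbb R^2.\tag{12}$$

When $f$ is bounded, $v$ satisfies (7) for all $\phi\in V$ with $\lambda=f$.

*Lemma 4*: Let $\gamma_1,\gamma_2>0$.

(a) For $z\in X_0$, the force $\mathbf F+f_z$ of $S_0(t)z$ is smooth for $t>0$, and

$$|f_z(t)|+t|\dot f_z(t)|\le Ct^{-1}\|z\|_X\qquad(0<t\le2).\tag{13}$$

(b) For $z\in V_0\times V_0$,

$$\|S_0(t)z-z\|_X^2\le Ct\|z\|_{V\times V}^2\qquad(0\le t\le1).\tag{14}$$

(c) If $|\tilde\tau|\le B$, the bonded motion with zero initial data has a $C^1$ force with $f(0)=\mathbf F$ and $|\dot f|\le CB$ on $[0,1]$.

*Proof.* Write $Z=S_0(t)z$. By (12), $f_z$ is a bounded linear function of $(Z,\dot Z)\in X_0\times X_0$, so analyticity gives (a). Part (b) follows from Gronwall's inequality and

$$\tfrac12\tfrac d{dt}\|Z-z\|_X^2=-\mathfrak a(Z-z,Z-z)-\mathfrak a(z,Z-z)\le C\|Z-z\|_X^2+C\|z\|_{V\times V}^2.$$

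For (c), take Laplace transforms on $\operatorname{Re}s=1$. For $\psi\in H$, consider the solution $Y\in V_0$ of

$$s^2(Y,\phi)+a(Y,\phi)+s\,d(Y,\phi)=(\psi,\phi)\qquad(\phi\in V_0).\tag{15}$$

Choosing $\phi=Y$, multiplying by $\bar s$ and taking real parts gives $\|Y\|\le|\psi|$.

Let $\psi=\Theta^*\xi$ with $|\xi|=1$. On link $i$,

$$Y_i''''=\mu_iY_i,\qquad \mu_i=-\frac{\rho_is^2}{EI_i(1+\gamma_is)},$$

so $\|Y_i\|_{H^4}\le C|s|$. As $|s|\to\infty$, we have $|\mu_i|\asymp|s|$ and $\arg\mu_i\to\pm\pi/2$. Hence, for large $|s|$, the four roots of $\varrho^4=\mu_i$ satisfy $|\operatorname{Re}\varrho|\ge c|s|^{1/4}$.

The component of $Y_i$ proportional to $\exp(\varrho x)$ equals $\frac14\sum_{j=0}^3\varrho^{-j}Y_i^{(j)}$, so it is $O(|s|)$ on $[0,l]$. Being a pure exponential, it is $O(\exp(-c|s|^{1/4}))$ on $[l/3,2l/3]$, together with its derivatives.

Multiply the link components of $Y$ by a smooth cutoff that is zero on $[0,l/3]$ and one on $[2l/3,l]$. The result solves (15) with an exponentially small right-hand side, so it is exponentially small in $V$. The force (12) depends only on this cut-off function. The transfer matrix from $\tilde\tau$ to $f-\mathbf F$ therefore decreases faster than every power of $|s|$. Its convolution kernel is smooth on $\mathbb R$ and, by causality, vanishes for $t\le0$. This proves (c). ∎

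## III. Controller Designing & Stability Analysis

The analysis has three parts. Part A passes from small energy to permanent contact. Part B passes from small angle errors to small energy. Neither depends on the controller, which is designed in Part C.

### A. Contact Loop

***Theorem 1.*** Let $\gamma_1,\gamma_2>0$. There is $K_0>0$, and for every $B$ there are $t_B,r_B>0$ with $K_0r_B^{3/8}<t_B$, such that the following holds. Let a motion satisfy $|\tilde\tau|\le B$ and $\mathcal E(t_0)\le r$, where $0<r\le r_B$. Put $t_1=t_0+K_0r^{3/8}$. Then on $(t_1,t_0+t_B)$ both gaps vanish, $\lambda$ is continuous, and

$$|\lambda(t)-\mathbf F|\le C\Big\{B(t-t_0)+\frac{r^{1/2}}{t-t_1}\Big\}.\tag{16}$$

If $\mathcal E\le r$ on all of $[t_0,\infty)$, the motion is captured from time $t_1$ on, and $|\lambda(t)-\mathbf F|\le C(1+B)r^{1/4}$ for $t\ge t_0+r^{1/4}$.

***Proof.*** Choose $t_B\le1$ with $CBt_B\le F/4$, where $C$ is the constant of Lemma 4(c). Put $t_*=t_0+t_B$.

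*Step 1: Relative energy.* Let $t_0\le s<t_*$. A *reference on* $[s,t_*]$ is a bonded motion $v$, driven by the same torque as $q$, whose force is $C^1$ and satisfies

$$\mathcal N_s(f):=|f(s)-\mathbf F|+\int_s^{t_*}|\dot f|\le F/2.$$

In particular $f_i\ge F/2$. Put $w=q-v$, so that $Gw=g$, and define

$$R_v=\tfrac12|\dot w|^2+\tfrac12\|w\|^2+f\cdot g.$$

We have $\dot v\in L^2(V_0)\cap C(H)$ and $\ddot v\in L^2(V')$, while $\dot q\in L^2(V)$. Test (7) with time mollifications of $\dot v$. These take values in $V_0$, so the contact term vanishes. Passing to the limit and using the equation of $v$ gives

$$\{(\dot q,\dot v)+a(q,v)\}\Big|_s^t=\int_s^t\{-2d(\dot q,\dot v)+\tilde\tau\cdot\Theta(\dot q+\dot v)+(f-\mathbf F)\cdot\dot g\}.$$

Subtract this from the sum of (8) and the energy identity of $v$. The torque cancels, and we obtain

$$R_v\Big|_s^t+\int_s^td(\dot w,\dot w)\le\int_s^t\{(w,\dot w)+\dot f\cdot g\}\le\int_s^t\Big(1+\frac{2|\dot f|}F\Big)R_v.$$

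By Gronwall's inequality,

$$\sup_{[s,t_*]}R_v+\int_s^{t_*}\|\dot w\|^2\le CR_v(s).\tag{17}$$

*Step 2: Halving the relative energy.* We claim that there is $K\ge1$ with the following property. Suppose that $R_v(s)\le r\le\min(1,l^8)$ and $s+Kr^{3/8}\le t_*$. Then there are $\bar s\in[s,s+Kr^{3/8}]$ and a bonded motion $\bar v$ on $[\bar s,t_*]$, with the same torque and a $C^1$ force $\bar f$, such that

$$R_{\bar v}(\bar s)\le r/2,\qquad \mathcal N_{\bar s}(\bar f)\le\mathcal N_s(f)+Cr^{1/8}.\tag{18}$$

Put $\eta=r^{3/8}$ and $I=[s,s+K\eta]$, and note that $K\eta\le1$. The constants below do not depend on $K$.

By (17), $|g|\le Cr$ and $|\dot w|+\|w\|\le Cr^{1/2}$. Apply (11) with $\ell=G_i$ and the test function of Lemma 2 for $h=r^{1/8}$. Since $\dot b=-a(w,\phi)-d(\dot w,\phi)$,

$$\int_I|\dot g|^2\le Ch^3r+Cr\big\{h^{-1/2}r^{1/2}+h^{-5/2}(K\eta r)^{1/2}\big\}\le CK^{1/2}\eta r.\tag{19}$$

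Next, test the equation of $w$ with $\Lambda g$. The measure $\lambda$ drops out because $g_i\lambda_i=0$. We get

$$\begin{aligned}\int_If\cdot g&=-(\dot w,\Lambda g)\Big|_s^{s+K\eta}+\int_I\{(\dot w,\Lambda\dot g)-a(w,\Lambda g)-d(\dot w,\Lambda g)\}\\&\le Cr^{3/2}+C(K\eta r)^{1/2}(K^{1/2}\eta r)^{1/2}\le CK^{3/4}\eta r.\end{aligned}\tag{20}$$

Average over $I$, using (17), (19), (20) and $\eta\le1/K$. There is $\bar s\in I$ at which $\dot w\in V$ and

$$|\dot g|^2+|g|+\eta(\|w\|^2+\|\dot w\|^2)\le CK^{-1/4}r.\tag{21}$$

Set $z=(w-\Lambda g,\ \dot w-\Lambda\dot g)(\bar s)\in V_0\times V_0$. Define the new bonded motion by

$$(\bar v,\dot{\bar v})(t)=(v,\dot v)(t)+S_0(t-\bar s+\eta)z.$$

The shift by $\eta$ smooths the correction. Since $\|z\|_X\le Cr^{1/2}$, estimate (13) gives

$$|f_z(\eta)|+\int_\eta^2|\dot f_z|\le Cr^{1/2}/\eta=Cr^{1/8}.$$

This proves the second part of (18). By (14) and (21),

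$$R_{\bar v}(\bar s)\le C\{|\dot g(\bar s)|^2+|g(\bar s)|+\eta\|z\|_{V\times V}^2\}\le CK^{-1/4}r.$$

A sufficiently large fixed $K$ proves the claim.

*Step 3: Iteration.* Let $v_0$ be the bonded motion with zero data at $s_0=t_0$. Then $R_{v_0}(t_0)=\mathcal E(t_0)\le r$ and $\mathcal N_{t_0}(f_0)\le F/4$.

Put $r_n=2^{-n}r$ and $K_0=K/(1-2^{-3/8})$. Choose $r_B\le\min(1,l^8)$ so that every $r\le r_B$ satisfies

$$C\sum_{n\ge0}r_n^{1/8}\le F/4,\qquad 2K_0r^{3/8}\le r^{1/4}<t_B.$$

Step 2 then produces references $v_n$ on $[s_n,t_*]$ with $s_n\le t_1$ and $R_{v_n}(s_n)\le r_n$. By (17), $|g|\le Cr_n$ on $[t_1,t_*]$ for every $n$. Hence $g=0$ there.

On $(t_1,t_*)$, the difference $q-v_0$ is therefore an unforced bonded motion. Its state is $S_0(t-t_1)z$, with $\|z\|_X\le Cr^{1/2}$ by (17). Thus $\lambda(t)=f_0(t)+f_z(t-t_1)$, and Lemma 4 gives (16).

For the last assertion, apply this result with every starting time in $[t_0,\infty)$. The force bound at time $t$ comes from the starting time $t-r^{1/4}$. ∎

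### B. Posture Loop

Internal damping does not act directly on the hubs or the object. The next estimate shows that it still controls their motion, including rattling of the object between the tips.

*Lemma 5*: Let $\gamma_1,\gamma_2>0$. For each $\epsilon>0$, every motion satisfies

$$\int_s^t(E-\tilde\tau\cdot e)\le\epsilon\int_s^t\mathcal E+C_\epsilon\Big\{\mathcal E(s)+\mathcal E(t)+\int_s^t[\dot q]^2\Big\},\tag{22}$$

with $C_\epsilon$ independent of $s$, $t$ and the torque.

*Proof.* Let $\mathcal I=\int_s^t\mathcal E$, and let $\mathcal B$ be the expression in braces. For $\ell=\Theta_1$, $\Theta_2$ or $z\mapsto z_0$, take $\phi$ from Lemma 2 with $h=l$, and put $b=(\dot q,\phi)$. Since $\dot b=-a(q,\phi)-d(\dot q,\phi)$,

$$\int_s^t\dot b^2=-b\,a(q,\phi)\Big|_s^t+\int_s^t\{b\,a(\dot q,\phi)-\dot b\,d(\dot q,\phi)\}.$$

Hence $\int\dot b^2\le C(\mathcal B+\sqrt{\mathcal I\mathcal B})$. By (11),

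$$\int_s^t\ell(\dot q)^2\le C\mathcal B+C\mathcal I^{1/2}(\mathcal B+\sqrt{\mathcal I\mathcal B})^{1/2}.$$

As $|\dot q|^2\le C([\dot q]^2+|\dot e|^2+\dot q_0^2)$, Young's inequality yields $\int|\dot q|^2\le\epsilon\mathcal I+C_\epsilon\mathcal B$ for every $\epsilon>0$.

Finally, testing (7) with $q$ gives

$$\int_s^t\{[q]^2+\mathbf F\cdot g-\tilde\tau\cdot e\}=\int_s^t|\dot q|^2-\{(\dot q,q)+\tfrac12d(q,q)\}\Big|_s^t.$$

These two relations imply (22). ∎

***Theorem 2.*** Let $\gamma_1,\gamma_2>0$. For all $B,\beta>0$ there is $\varepsilon>0$ such that every motion with $|\tilde\tau|\le B$ and $\limsup_{t\to\infty}|e|<\varepsilon$ is captured and satisfies

$$\limsup_{t\to\infty}\big(\mathcal E(t)+|\lambda(t)-\mathbf F|\big)\le\beta.$$

In particular, if the torques are bounded and $\theta_i\to\theta_i^d$ for both $i$, then the motion is captured, $\mathcal E\to0$ and $\lambda_i(t)\to F$.

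***Proof.*** Constants may now depend on $B$. Take $s$ so large that $|e|\le\varepsilon\le1$ on $[s,\infty)$, and put $P=B\int_s^{s+T}|\dot e|$. For $t\in[s,s+T]$, inequality (8) gives

$$E(t)+c\int_s^t[\dot q]^2\le E(s)+P,\qquad E(s+T)\le E(t)+P.$$

Use (22) with a fixed small $\epsilon$, together with $\mathcal E\le C(E+|e|^2)$. This gives

$$TE(s+T)\le C_1E(s)+C_T(P+\varepsilon),$$

where $C_1$ does not depend on $T$. Fix $T=4C_1$.

For any $\delta\in(0,1)$, Lemmas 2 and 3 with $\ell=\Theta_i$ give

$$\int_s^{s+T}|\dot e|^2\le C\delta^2(E(s)+P)+C_\delta\varepsilon(E(s)+P)^{1/2}.$$

By the Cauchy–Schwarz and Young inequalities, $P\le C\delta(1+E(s)+P)+C_\delta\varepsilon$. For small $\delta$ we conclude that

$$E(s+T)\le\tfrac12E(s)+C\delta+C_\delta\varepsilon.$$

Therefore $\limsup\mathcal E\le C\delta+C_\delta\varepsilon$. Choose first $\delta$ and then $\varepsilon$ small, and apply Theorem 1. ∎

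### C. Convergence Analysis

Let $\bar\tau_i$ be the command sent to motor $i$.

*Assumption 1*: The applied torque is $\tau_i=N_i(\bar\tau_i)$. The unknown function $N_i$ is Lipschitz, is constant near each of $\pm\infty$, and satisfies $N_i(-\infty)<Fl<N_i(+\infty)$.

This covers asymmetric saturations combined with dead zones of unknown widths and slopes. Consider the control law

$$\bar\tau_i=-k(t)(\theta_i-\theta_i^d),\tag{23}$$

where $k$ is positive, nondecreasing and $C^1$, with limit $k_\infty\in(0,\infty]$. By Lemma 1, closed-loop motions exist from every state with $g\ge0$.

***Theorem 3.*** Let $\gamma_1,\gamma_2>0$, and let Assumption 1 hold. Every motion under (23) has the following properties.

(a) If $k_\infty=\infty$, it is captured, $\mathcal E\to0$ and $\lambda_i(t)\to F$.

(b) If $k_*\le k_\infty<\infty$, it is captured and $\limsup|\lambda-\mathbf F|\le Ck_\infty^{-1/4}$. Here $k_*$ and $C$ may depend on the $N_i$, but not on the initial state.

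(c) Suppose that each $N_i$ is nondecreasing and takes the value $Fl$ exactly at zero. Then the conclusion of (a) holds for every constant $k>0$.

Case (c) covers the equivalent saturation in [1, eq. (18)] when the feedforward $Fl$ is added to the command.

***Proof.*** Constants may depend on the $N_i$. Following the energy-shaping idea of [15], put

$$\Psi_i(s)=\int_0^s\{Fl-N_i(-u)\}\,du,$$

so that $\tilde\tau_i=-\Psi_i'(ke_i)$. The function $\Psi_i$ is affine near $\pm\infty$ and tends to $+\infty$ at both ends. Hence there is $C_2$ with

$$\Psi_i(s)+C_2\ge c|s|,\qquad |s\Psi_i'(s)-\Psi_i(s)|\le C_2.$$

Define

$$U=E+\frac1k\sum_{i=1}^2\{\Psi_i(ke_i)+C_2\}.$$

The time derivative of $U-E$ is

$$-\tilde\tau\cdot\dot e+\frac{\dot k}{k^2}\sum_{i=1}^2\{ke_i\Psi_i'(ke_i)-\Psi_i(ke_i)-C_2\}\le-\tilde\tau\cdot\dot e.$$

By (8), $U$ is nonincreasing and $\int_0^\infty[\dot q]^2<\infty$. Moreover,

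$$E+c|e|\le U\le E-\tilde\tau\cdot e+4C_2/k,$$

so $\mathcal E$ is bounded. Apply (22) on $[0,t]$, divide by $t$, let $t\to\infty$, and then let $\epsilon\to0$. This gives $\lim U\le4C_2/k_\infty$. Theorem 1 now proves (a) and (b).

In case (c), $\Psi_i$ is convex, vanishes only at zero, and satisfies $0\le\Psi_i(s)\le s\Psi_i'(s)$. Omit $C_2$ from $U$. Then $U$ is still nonincreasing, and $U\le E-\tilde\tau\cdot e$. The same argument gives $U\to0$, and hence $\mathcal E\to0$. Theorem 1 again applies. ∎

## IV. Limits of Performance

Two scenarios show that the capture time and the damping hypothesis cannot be improved within this model. Both involve arbitrarily high modes, so we treat them by proof rather than by simulation.

*Scenario I*: Damped links with lossless impacts.

***Theorem 4.*** Let $\gamma_1,\gamma_2>0$. There is $c_0>0$ such that the following holds for all small $r>0$. Consider any lossless motion with $\tilde\tau=0$, $q(0)=0$ and $\dot q(0)=G^*n_0$, where $n_0\in\mathbb R^2$ is such that $\mathcal E(0)=r$. Then $(g,\dot g)\ne0$ throughout $(0,c_0r^{3/8}]$.

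Such motions exist by Lemma 1, so the exponent in Theorem 1 is optimal.

***Proof.*** Let $\Gamma(t)\xi$ be the velocity component of $S(t)(0,G^*\xi)$. We first show that, for $0<t\le1$,

$$|\dot\Gamma(t)|\le Ct^{-7/8},\qquad[\Gamma(t)]\le Ct^{-3/8},\qquad[\dot\Gamma(t)]\le Ct^{-11/8}.\tag{24}$$

Let $|\xi|=1$. The velocity $G^*\xi$ moves only the tip masses and the object. Extend its tip values into the links by $\chi_h$ from Lemma 2. This gives $\psi_h\in V$ with $|\psi_h-G^*\xi|\le Ch^{1/2}$ and $[\psi_h]\le Ch^{-3/2}$. The state $(0,\psi_h)$ lies in the domain of the generator of $S$, and its image has norm at most $Ch^{-7/2}$.

Take $h=lt^{1/4}$. Analyticity gives

$$|\Gamma(t)\xi-\psi_h|\le Ct^{1/8},\qquad|\dot\Gamma(t)|\le Ct^{-7/8},\qquad|\ddot\Gamma(t)|\le Ct^{-15/8}.$$

Test the linear equation at time $t$ with $\Gamma\xi-\psi_h$, and test its time derivative with $\dot\Gamma\xi$. This gives the remaining bounds in (24).

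Put $\nu=n_0\delta_0+\lambda-\mathbf F\,dt$ and $n(t)=\nu[0,t)$. By (9),

$$\dot q(t)=\int_{[0,t)}\Gamma(t-s)\,d\nu(s).$$

Equations (7) and (8), with $\phi=\Lambda\xi$, give $|n|\le Cr^{1/2}$ on $[0,1]$. Since $\lambda\ge0$, every interval $I\subset[0,1)$ satisfies $|\nu|(I)\le C(r^{1/2}+|I|)$.

Let $\eta=r^{1/2}\le T\le1$, and split the convolution at $t-s=\eta$. By Cauchy–Schwarz and (24), the recent part satisfies

$$\int_0^T[\,\cdot\,]^2\le Cr^{1/2}\eta^{1/4}|\nu|[0,T)\le Cr^{5/8}T.$$

After integration by parts, the older part has seminorm at most $Cr^{1/2}\eta^{-3/8}=Cr^{5/16}$. Thus $\int_0^T[\dot q]^2\le Cr^{5/8}T$.

Take $T=c_0r^{3/8}$ with $c_0$ small; then $T\ge\eta$ for small $r$. The energy equality gives $E\ge r/2$ on $[0,T]$. On the same interval, $[q]^2\le CrT$ and

$$|\dot q(t)-G^*n(t)|=\Big|\int_0^t\dot\Gamma(t-s)n(s)\,ds\Big|\le Cr^{1/2}T^{1/8}\qquad(t>0).$$

Suppose that $g=\dot g=0$ at some $t\in(0,T]$. Then $|\dot q|^2=(\dot q,\dot q-G^*n)$ at that time, so $E(t)\le CrT^{1/4}$. For small $r$, this contradicts $E(t)\ge r/2$. ∎

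*Scenario II*: An undamped link.

Define the times

$$t_u=l^2\sqrt{\rho_1/EI_1},\qquad T_*=\frac{\pi t_u}{\pi^2/16+\rho_1l/m_1}.$$

***Theorem 5.*** Let $\gamma_1=0$ and $\gamma_2\ge0$, and allow arbitrary locally bounded torques.

(a) The set $\{Z\in X:g\ge0\}$ has a dense $G_\delta$ subset, independent of the torques, from which no motion has $g_1=0$ on a nonempty open interval.

(b) Suppose that $q_1(\cdot,0)\in H^4$, $q_1''(l,0)=0$ and $\dot q(0)\in V$. Let $g_1=0$ on a nonempty interval $(t_1,t_2)$, and let $s_0\le t_1$ be an impact time at tip 1. Then $[0,t_1]\cap(s_0+\frac{t_u}\pi\mathbb Q)$ contains two impact times at tip 1 that are at least $T_*$ apart.

Thus a single impact, however light, is never followed by an interval of contact unless further impacts intervene. For the parameters in [1], $T_*\approx0.12$ s. The rational times reflect the revival (Talbot) effect of dispersive equations [16]. The averaging argument below is a version of Wiener's lemma along polynomial sequences; see [17].

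***Proof.*** Choose units with $l=\rho_1=EI_1=1$. Write $m$ and $J$ for the scaled tip mass and hub inertia, so that $m=m_1/(\rho_1l)$ in the original units.

*Step 1: Modes.* Let $\phi_n$ be the orthonormal modes of arm 1 without contact, with frequencies $\omega_n=\kappa_n^2$. They satisfy $\phi''''=\kappa^4\phi$ and

$$\phi(0)=\phi''(1)=0,\qquad\phi''(0)=-J\kappa^4\phi'(0),\qquad\phi'''(1)=-m\kappa^4\phi(1).$$

Insert

$$\phi=a_1\sin\kappa(1-x)+a_2\cos\kappa(1-x)+a_3\mathrm e^{-\kappa(1-x)}+a_4\mathrm e^{-\kappa x}.$$

Up to exponentially small terms, the tip conditions give $a_2=a_3=-a_1/(2m\kappa+1)$. The root conditions then give

$$\sin(\kappa-\pi/4)=\frac{\cos(\kappa-\pi/4)}{2m\kappa+1}+O(\kappa^{-3}),$$

where the derivative of the remainder is also $O(\kappa^{-3})$. The large roots are therefore simple, with one near each $(n+\frac14)\pi$. Index the modes accordingly. Normalization gives $a_1^2\to2$.

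With $c_n=\phi_n(1)$ and $b_n=\phi_n'(0)$, we obtain

$$\omega_n=\Omega_n+O(1/n),\qquad c_n^2\omega_n\to2/m^2,\qquad b_n=O(n^{-2}),\tag{25}$$

where $\Omega_n=\pi^2(n+\frac14)^2+1/m$. Parseval's identity gives $\sum c_n^2=1/m$ and $\sum b_nc_n=0$.

*Step 2: The shear at the tip.* Put $\nu=\lambda_1-F\,dt$. The modal coordinates $u_j$ of $q_1$ satisfy $\ddot u_j+\omega_j^2u_j=b_j\tilde\tau_1-c_j\nu$. Hence $\omega_ju_j=\operatorname{Im}(\mathrm e^{\mathrm i\omega_jt}A_j)$, where

$$A_j(t)=\alpha_j+\int_{[0,t)}\mathrm e^{-\mathrm i\omega_js}(b_j\tilde\tau_1\,ds-c_j\,d\nu),\qquad\alpha_j=\dot u_j(0)+\mathrm i\omega_ju_j(0).$$

In distributions on $(0,\infty)$, set

$$Q=m\ddot q_1(1,\cdot)+\nu=-m\sum_jc_j\omega_j^2u_j.$$

Let $0\le\varphi\in C_c^\infty(0,\infty)$ have integral one, and put $\Phi(s)=\int_s^\infty\varphi$. With the convention $\hat\mu(\omega)=\int\mathrm e^{-\mathrm i\omega t}d\mu$,

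$$\widehat{\varphi Q}(\omega_n)=\frac{\mathrm im}2\sum_jc_j\omega_j\int\varphi\,\big\{\mathrm e^{\mathrm i(\omega_j-\omega_n)t}A_j-\mathrm e^{-\mathrm i(\omega_j+\omega_n)t}\overline{A_j}\big\}dt.$$

On bounded intervals, the functions $c_j\omega_j(A_j-\alpha_j)$ have uniformly bounded variation. One integration by parts bounds their contribution to each oscillatory term by $C/|\omega_j\pm\omega_n|$. The constants $c_j\omega_j\alpha_j=O(\sqrt{\omega_j})$ give the same bound after two integrations by parts, because $|\omega_j\pm\omega_n|\ge c\sqrt{\omega_j}$ in these terms.

These bounds sum to $O(n^{-1}\log n)$. Only the nonoscillatory term with $j=n$ remains. By (25) and the Riemann–Lebesgue lemma,

$$\widehat{\varphi Q}(\omega_n)=\frac{\mathrm im}2c_n\omega_n\alpha_n-\frac{\mathrm i}m\widehat{\Phi\lambda_1}(\Omega_n)+o(1).\tag{26}$$

Now suppose that $g_1=0$ on $(t_1,t_2)$, and take $\varphi$ supported there. On this interval, $\ddot q_1(1,\cdot)=(\lambda_1-\lambda_2)/M$, so $Q$ is a measure. It has no atoms, because (9) shows that the tip velocity jumps by exactly $-\lambda_1\{t\}/m$ at time $t$.

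*Step 3: Proof of (a).* Both Fourier transforms in (26) are bounded, and $|c_n|\omega_n\asymp n$. An interval of contact therefore requires $\sup_nn|\alpha_n|<\infty$.

The initial states violating this condition form a $G_\delta$ set. It is dense: if the condition holds, add an arbitrarily small multiple of $\sum n^{-3/4}\phi_n$, summed over large $n$, to the initial velocity.

*Step 4: Proof of (b).* The assumptions give $\sum\omega_n^2|\alpha_n|^2<\infty$, so $n\alpha_n\to0$.

By Weyl's theorem, the averages of $\exp(2\pi\mathrm ip(n))$ tend to zero when the real quadratic polynomial $p$ has an irrational leading coefficient [18]. Therefore

$$W(t)=\lim_{N\to\infty}\frac1N\sum_{n=1}^N\mathrm e^{-\mathrm i\Omega_nt}$$

vanishes for $t\notin\pi^{-1}\mathbb Q$. For $t\in\pi^{-1}\mathbb Q$, the summand is periodic in $n$, so the limit also exists. For every finite real measure $\mu$, dominated convergence gives

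$$\lim_{N\to\infty}\frac1N\sum_{n=1}^N|\hat\mu(\Omega_n)|^2=\iint W(s-t)\,d\mu(s)\,d\mu(t).\tag{27}$$

Only pairs of atoms in a common coset $\Sigma$ of $\pi^{-1}\mathbb Q$ contribute. The mean square in (27) is thus the sum of the mean squares of the restrictions $\mu|_\Sigma$.

The mean square is zero for the atomless measure $\varphi Q$. By (25) and (26), it is zero for $\Phi\lambda_1$. Hence it is zero for the restriction of $\Phi\lambda_1$ to $\Sigma=s_0+\pi^{-1}\mathbb Q$. The sequence

$$\Big|\sum_{s\in\Sigma,\ s\ge0}\Phi(s)\lambda_1\{s\}\,\mathrm e^{-\mathrm i\Omega_n(s-s_0)}\Big|,\qquad n\in\mathbb Z,$$

is a uniform limit of periodic sequences and has zero mean square. It therefore vanishes identically.

Take $n=0$ and let the support of $\varphi$ shrink to $t_1$ from the right. Then

$$\sum_{s\in\Sigma\cap[0,t_1]}\lambda_1\{s\}\,\mathrm e^{-\mathrm i\Omega_0s}=0.$$

The weights are nonnegative, and the weight at $s_0$ is positive. If all these impact times were pairwise less than $\pi/\Omega_0$ apart, their phases would lie in a half-open semicircle, and the sum could not vanish. In the original units, $\pi/\Omega_0$ is $T_*$. ∎

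The monotonicity of $U$ in Theorem 3(c) does not use damping. Under that controller, all motions starting sufficiently near the target keep their angle errors as small as desired. If $\gamma_1=0$, Theorem 5(a) supplies such motions that are never captured. The same holds for $\gamma_2=0$ by symmetry. Hence the conclusion of Theorem 2 holds exactly when $\gamma_1\gamma_2>0$.

## Conclusion

For linear dual flexible arms with tip masses and rigid unilateral contact, internal damping decides whether position control yields a grasp. With Kelvin–Voigt damping in both links and bounded torques, regulating the two motor angles ends all impacts in finite time and regulates the contact forces. A proportional law with growing gain achieves this under Assumption 1. If a link is undamped, contact on an interval is generically impossible.

These results do not bound the size of the impacts during the initial transient. They also leave open whether the rationally timed impacts required by Theorem 5(b) can actually be produced by a controller.

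## References

[1] M. Hejrati, "Neuro-adaptive boundary force control of dual one-link flexible arms with unmodeled dynamics and input constraints," arXiv preprint, Aug. 2022.

[2] T. Endo, F. Matsuno, and H. Kawasaki, "Simple boundary cooperative control of two one-link flexible arms for grasping," *IEEE Trans. Automat. Contr.*, vol. 54, pp. 2470–2476, 2009.

[3] T. Endo, F. Matsuno, and Y. Jia, "Boundary cooperative control by flexible Timoshenko arms," *Automatica*, vol. 81, pp. 377–389, 2017.

[4] K. Yamaguchi, T. Endo, Y. Kawai, and F. Matsuno, "Non-collocated boundary control for contact-force control of a one-link flexible arm," *J. Franklin Inst.*, vol. 357, pp. 4109–4131, 2020.

[5] W. J. Book and D.-S. Kwon, "Contact control for advanced applications of light weight arms," *J. Intell. Robot. Syst.*, vol. 6, 1992.

[6] K. L. Kuttler and M. Shillor, "Vibrations of a beam between two stops," *Dyn. Contin. Discrete Impuls. Syst. Ser. B*, vol. 8, pp. 93–110, 2001.

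[7] Y. Dumont and L. Paoli, "Vibrations of a beam between obstacles. Convergence of a fully discretized approximation," *ESAIM: M2AN*, vol. 40, pp. 705–734, 2006.

[8] A. Berti and M. G. Naso, "Unilateral dynamic contact of two viscoelastic beams," *Quart. Appl. Math.*, vol. 69, pp. 477–507, 2011.

[9] J. E. Muñoz Rivera and M. G. Naso, "Existence and exponential decay for a contact problem between two dissipative beams," *J. Elasticity*, vol. 156, pp. 571–595, 2024.

[10] A. Cabot and L. Paoli, "Asymptotics for some vibro-impact problems with a linear dissipation term," *J. Math. Pures Appl.*, vol. 87, pp. 291–323, 2007.

[11] Y. Or and A. D. Ames, "Stability and completion of Zeno equilibria in Lagrangian hybrid systems," *IEEE Trans. Automat. Contr.*, vol. 56, pp. 1322–1336, 2011.

[12] A. M. Cherubini, G. Metafune, and F. Paparella, "On the stopping time of a bouncing ball," arXiv:0706.1978, 2007.

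[13] R. Szalai, "Impact mechanics of elastic structures with point contact," arXiv:1306.2224, 2013.

[14] H. Tanabe, *Equations of Evolution*. London: Pitman, 1979.

[15] M. Takegaki and S. Arimoto, "A new feedback method for dynamic control of manipulators," *J. Dyn. Syst. Meas. Control*, vol. 103, pp. 119–125, 1981.

[16] P. J. Olver, "Dispersive quantization," *Amer. Math. Monthly*, vol. 117, pp. 599–610, 2010.

[17] C. Cuny, T. Eisner, and B. Farkas, "Wiener's lemma along primes and other subsequences," *Adv. Math.*, vol. 347, pp. 340–383, 2019.

[18] H. Weyl, "Über die Gleichverteilung von Zahlen mod. Eins," *Math. Ann.*, vol. 77, pp. 313–352, 1916.
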